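# HODGES–LEHMANN BOUNDS FOR THE PROJECTION PURSUIT WILCOXON TEST IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhang (2001) used the Bayesian bootstrap to calibrate the largest Wilcoxon statistic over all one-dimensional projections of a sample in $R^d$. We determine how much Pitman efficiency this test can lose against Hotelling's $T^2$. Level and power are fixed, and the sample size tends to infinity before $d$ does. We consider centrally symmetric laws with finite nonsingular covariance, under a continuity condition on projected densities. Over these laws and all directions of shift, the least efficiency has exact order $d^{-1/2}$. An arbitrarily small fixed contamination of the normal law attains this order. Over the elliptical laws in the class, the least efficiency converges to $3/\sqrt{4\sqrt3\,\pi-12}=0.9600\ldots$, and the normal law attains this limit.

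*Key words and phrases:* Bayesian bootstrap, Pitman efficiency, projection pursuit, spherical spin glass, U-process.

## 1. Introduction

Zhang (2001) proved conditional central limit theorems for Dirichlet U-processes and applied them to Projection Pursuit (PP) tests, with the aim of escaping the curse of dimensionality. His location test maximizes the Wilcoxon statistic over all directions. His theorem gives it the correct asymptotic level in each dimension, but does not say what the maximization costs in power. We determine this cost, and hence how far the test can be improved.

In one dimension, Hodges and Lehmann (1956) showed that the Pitman efficiency of the Wilcoxon test relative to the $t$-test is at least $0.864$. In higher dimensions, Möttönen, Oja and Tienari (1997) computed efficiencies of spatial rank tests. Hallin and Paindaveine (2002) found the least efficiency of a Wilcoxon-type test over elliptical laws; it tends to $0.648$ as $d\to\infty$. Deb, Bhattacharya and Sen (2021) obtained bounds for optimal transport ranks over elliptical and product laws.

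These efficiency calculations compare the noncentrality parameters of two $\chi^2$ limits. The PP statistic converges instead to the maximum of a Gaussian field on a sphere. The closest work we know is that of Killeen and Hettmansperger (1972), on the Bahadur efficiency of a bivariate Wilcoxon test at normal laws.

We prove two results. First, over symmetric laws satisfying Conditions 1 and 2 below, the PP test may need of order $\sqrt d$ times as many observations as Hotelling's test, and no larger order is possible. Second, over elliptical laws satisfying the same conditions, its least efficiency tends to $0.9600\ldots$ as $d\to\infty$. This exceeds $3/\pi=0.9549\ldots$, the efficiency of the univariate Wilcoxon test at the normal law. We make no claim for dimensions that grow with the sample size.

For the second result we regard the limiting statistic as the ground state energy of a spherical spin glass. We use the ground state formula of Chen and Sen (2017), also obtained by Jagannath and Tobasco (2017). We also use a count of critical points by Belius, Černý, Nakajima and Schmidt (2022), which extends Fyodorov (2015).

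The fluctuation theorem of Chen and Sen concerns smooth even fields, whereas ours are odd and may be rough. We replace it by an upper tail bound and Ehrhard's (1983) inequality. The tail bound adapts the interpolation of Guerra (2003) and Talagrand (2006). Related large deviations were studied by Lacroix-A-Chez-Toine, Fyodorov and Le Doussal (2023) and by Huang and Sellke (2023).

Section 2 states the efficiency bounds. Section 3 draws their consequences for location testing. Section 4 gives the lemmas and proofs.

## 2. Efficiency Bounds for the PP Wilcoxon Test

Let $X_1,X_2,\dots$ be i.i.d. with law $P_0$ on $R^d$, $d\ge2$, and let $\mathbb S$ be the unit sphere.

**Condition 1.** $X_1$ and $-X_1$ have the same law, with finite nonsingular covariance matrix $\Sigma$.

**Condition 2.** For $a\in\mathbb S$, the variable $a\cdot(X_1+X_2)$ has a density $f_a(t)$ that is jointly continuous in $(a,t)$.

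Let $\mathcal P_d$ be the class of these laws, and $\mathcal E_d$ the subclass of elliptical ones.

We observe $X_i'=X_i+\theta/\sqrt n$, $i\le n$, and test $\theta=0$. Put $h^a(x,y)=I\{a\cdot(x+y)>0\}$ and
$$U_nh^a=\frac1{n(n-1)}\sum_{i\ne j}h^a(X_i',X_j'),\qquad U_{n,v}h^a=\sum_{i\ne j}V_iV_jh^a(X_i',X_j'),$$
where $(V_1,\dots,V_n)$ is Dirichlet$(1,\dots,1)$ and independent of the data. The test of Zhang (2001, Section 3.2) rejects when $\sup_a\sqrt n|U_nh^a-1/2|$ exceeds the conditional $(1-\alpha)$-quantile of $\sup_a\sqrt n|U_{n,v}h^a-U_nh^a|$. Its power converges as $n\to\infty$ to a limit $\Pi(\theta)$, given in Lemma 1.

Fix $0<\alpha<\beta<1$. Constants may depend on $\alpha$ and $\beta$, but never on $d$.

**Definition 2.1.** For $v\ne0$, let $t_W$ be the least $t>0$ with $\Pi(tv)\ge\beta$. Let $t_H$ be the corresponding number for Hotelling's test. The Pitman efficiency is $\mathrm{ARE}(P_0,v)=t_H^2/t_W^2$.

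For $0<\eta<1$, let $T$ equal $1$ with probability $1-\eta$ and be uniform on $(0,1)$ otherwise. With an independent $G\sim N(0,I_d)$, let $P_{d,\eta}$ be the law of
$$X=(T^{-3/8}G_1,\;T^{3/2}G_2,\dots,T^{3/2}G_d).\tag{2.1}$$
This law is within $\eta$ of $N(0,I_d)$ in total variation. Its covariance is diagonal, with first entry $1+3\eta$ and other entries $1-3\eta/4$. Write $e_1$ for the first coordinate vector.

**Theorem 2.1.**

(i) *There is $c>0$ such that $\mathrm{ARE}(P_0,v)\ge cd^{-1/2}$ for all $d$, all $P_0\in\mathcal P_d$ and all $v\neq0$.*

(ii) *There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, we have $P_{d,\eta}\in\mathcal P_d$ and, under $P_{d,\eta}$,*
$$\Pi(c_\eta\sqrt d\,e_1)\to\alpha\qquad(d\to\infty)$$
*for some $c_\eta>0$. Consequently $\mathrm{ARE}(P_{d,\eta},e_1)\le C_\eta d^{-1/2}$.*

Both tests are invariant under nonsingular linear maps. For elliptical laws, the efficiency therefore does not depend on $v$.

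**Theorem 2.2.** *With $e_*=3/\sqrt{4\sqrt3\,\pi-12}$,*
$$\lim_{d\to\infty}\ \inf_{P_0\in\mathcal E_d}\mathrm{ARE}(P_0)=\lim_{d\to\infty}\mathrm{ARE}(N(0,I_d))=e_*.$$

**Remark 1.** In (2.1), a few observations lie very near the first axis. They make the ranks sensitive to small changes of direction within the hyperplane $a_1=0$, which raises the maximum there. Leaving the hyperplane spreads these observations out and destroys the gain. The maximizing direction thus stays almost orthogonal to the shift.

## 3. Consequences for Location Testing

### 3.1. The room for improvement

Under $N(0,I_d)$, a test of asymptotic level $\alpha$ with limiting power at least $\beta$ on the whole sphere $|\theta|=t$ must have $t\ge t_H$. This follows from the Neyman–Pearson lemma for the uniform mixture on that sphere. By Theorem 2.2, in the limit of large $d$, no such test saves more than four percent of the observations used by the PP test.

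Under (2.1), Hotelling's test detects the shift $te_1/\sqrt n$ for $t$ of order $d^{1/4}$, whereas the PP test needs order $d^{1/2}$. The limiting power depends on the bootstrap only through the limit of its critical value. Hence no other consistent estimate of that critical value removes the loss.

### 3.2. The two-sample test

Zhang (2001, Section 3.2) also maximizes the Mann–Whitney statistic over directions. Take independent samples of equal size $n$ from $P_0\in\mathcal P_d$ and from its translate by $\theta/\sqrt n$.

**Proposition 1.** *Theorems 2.1 and 2.2 also hold for this test, relative to the two-sample Hotelling test.*

## 4. Proofs of Main Results

We use Gaussian concentration and the inequalities of Anderson, Dudley and Sudakov–Fernique. Dudley's inequality is used in the following form. If a centered Gaussian process $Z$ has standard deviations at most $\tau$ and $L^2$ covering numbers at most $(C/x)^{Cd}$ for $0<x\le1$, then
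$$E\sup|Z|\le C'\tau\sqrt{d\log(e+1/\tau)}.\tag{4.1}$$
Throughout, $g\sim N(0,I_d)$, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\lambda=2\sqrt3/\pi=1.1026\ldots$. The normal approximation to the noncentral $\chi^2_d$ law gives
$$t_H^2\,v^\tau\Sigma^{-1}v\sim\sqrt{2d}\,\{z_\alpha+\Phi^{-1}(\beta)\}.\tag{4.2}$$
The left side is positive and depends only on $d,\alpha,\beta$.

Let $F^a$ be the distribution function of $a\cdot X_1$. Let $W(a)$ be an isonormal Gaussian process evaluated at $\sqrt3\{2F^a(a\cdot X_1)-1\}$. Then $W$ is odd, has unit variance, and
$$EW(a)W(b)=3E\{\operatorname{sgn}(a\cdot(X_1+X_2))\operatorname{sgn}(b\cdot(X_1+X_3))\}.\tag{4.3}$$
For $N(0,I_d)$ this equals $(6/\pi)\arcsin(a\cdot b/2)$. Put
$$\kappa(a)=\sqrt{12}\,f_a(0),\qquad M(\theta)=\max_{a\in\mathbb S}\{W(a)+\kappa(a)\,a\cdot\theta\},\qquad M=M(0).$$
By Ehrhard's inequality, $\psi(u)=\Phi^{-1}(P(M\le u))$ is concave. Let $u_\alpha$ be the $(1-\alpha)$-quantile of $M$.

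**Lemma 1.** *Let $P_0\in\mathcal P_d$.*

(i) *$E(W(a)-W(b))^2\le12P(h^a\ne h^b)$, and $W$ has covering numbers at most $(C/x)^{Cd}$ with an absolute $C$. In particular $u_\alpha\le C\sqrt d$.*

(ii) *$\Pi(\theta)=P(M(\theta)>u_\alpha)$. The function $t\mapsto\Pi(tv)$ is continuous and nondecreasing on $[0,\infty)$, and $\Pi(0)=\alpha$.*

**Proof.** The first bound is Jensen's inequality, conditionally on $X_1$. The covering bound follows because half-spaces through the origin have VC dimension $d$. Dudley's inequality then gives continuous paths and the bound on $u_\alpha$.

The kernels $h^{a,t}=I\{a\cdot(x+y)>t\}$ form a bounded VC class. Over this class, the U-process of the $X_i$ converges to a Gaussian process with $L^2$-uniformly continuous paths (Arcones and Giné (1993, Theorem 4.9)). Almost surely, the Dirichlet U-process has the same conditional limit (Zhang (2001, Corollary 1)). At $t=0$ this limit is $W/\sqrt3$.

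Shifting the data replaces $t=0$ by $t=-2a\cdot\theta/\sqrt n$. By Condition 2, this changes the kernel by $o(1)$ in $L^2$ and its mean by $\{2f_a(0)a\cdot\theta+o(1)\}/\sqrt n$, uniformly in $a$. By oddness, the statistic and its bootstrap version converge to $M(\theta)/\sqrt3$ and $M/\sqrt3$.

The maximum of a continuous Gaussian field with positive variance has a continuous law (Ylvisaker's theorem; see Azaïs and Wschebor (2009, Chapter 1)). Also, $\psi$ is concave and unbounded above, so it is strictly increasing where finite. The bootstrap quantile therefore converges to $u_\alpha/\sqrt3$. This proves (ii), with monotonicity following from Anderson's inequality. ∎

The next two lemmas concern $P_{d,\eta}$. For a unit vector $b\in R^{d-1}$ and $s\in R$, put
$$W_s(b)=W\big((s,b)/\sqrt{1+s^2}\big),\qquad H_s=E\max_bW_s(b).$$

**Lemma 2.** *$P_{d,\eta}\in\mathcal P_d$ and $\sup_{a,t}f_a(t)\le C$. For $d\ge4$,*
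$$H_0-H_s\ge c\sqrt d\,\min(|s|,1)^{15/16}.$$
*The constants depend only on $\eta$.*

**Proof.** Let $T_i$ be independent copies of $T$, and put $S_i=T_i^3$. Given $T_1,T_2$, the variable $a\cdot(X_1+X_2)$ is normal with variance at least $S_1+S_2$. Moreover,
$$E(S_1+S_2)^{-1/2}\le E(T_1T_2)^{-3/4}<\infty.\tag{4.4}$$
Dominated convergence gives the first two assertions.

Put $R_i=S_i+s^2T_i^{-3/4}$. By (4.3) and the arcsine formula for normal signs, $W_s$ has covariance $\xi_s(b\cdot b')$, where
$$\xi_s(q)=\frac6\pi E\arcsin\frac{R_1-(1-q)S_1}{\sqrt{(R_1+R_2)(R_1+R_3)}}.$$
This is a power series with nonnegative coefficients. Its derivative is $\xi_s'(q)=(6/\pi)E\{S_1\Delta_s(q)^{-1/2}\}$, with
$$\Delta_s(q)=(1-q)S_1\{2R_1-(1-q)S_1\}+R_1R_2+R_1R_3+R_2R_3.$$

Since $R_i\ge(1+s^2)S_i$, we have $\Delta_s\ge(1+s^2)\Delta_0$ on $[-1,1]$. Sudakov–Fernique gives $H_s\le(1+s^2)^{-1/4}H_0$. The event $T_1=T_2=T_3=1$ shows that $\xi_0'\ge c$, so comparison with a linear field gives $H_0\ge c\sqrt d$. This settles the case of $|s|$ bounded away from zero.

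For small $s\neq0$, put $w=|s|^{8/15}$ and $\rho=w^{3/2}$. If $T_i\le w$, then $S_i\le\rho^2\le R_i-S_i$. Consider the event $\{T_1=1,\ T_2\le w,\ T_3\le w\}$, whose probability is $(1-\eta)\eta^2w^2$. On it, for $1-q\le\rho^2$,
$$\Delta_0(q)\le5\rho^2,\qquad\Delta_s(q)\ge\Delta_0(q)+2\rho^2.$$
Thus $\xi_0'(q)-\xi_s'(q)\ge cw^2/\rho$ for these $q$, and the difference is nonnegative for all $q$. Integration gives
$$\xi_0(1)-\xi_0(q)\ge\xi_s(1)-\xi_s(q)+c_1^2w^{7/2}\{1-e^{-(1-q)/\rho^2}\}.$$
Let $Z$ be an independent centered Gaussian field with covariance $\exp\{-(1-b\cdot b')/\rho^2\}$. By Sudakov–Fernique,
$$H_0\ge E\max_b\{W_s(b)+c_1w^{7/4}Z(b)\}.\tag{4.5}$$

Put $\ell=\log(1/w)\ge1$ and $\epsilon=\rho/\ell$. Let $O(b)$ be the set of unit vectors at distance $\epsilon$ from $b$, and let $\bar W_s(b)$ be the average of $W_s$ over $O(b)$. On $O(b)$, the $L^2$ increments of $Z$ are at least $c/\rho$ times Euclidean distance. Hence $E\max_{O(b)}Z\ge c\sqrt d/\ell$.

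Let $b^*$ maximize $W_s$, and evaluate the field in (4.5) at the maximizer of $Z$ on $O(b^*)$. Given $W_s$, this point is uniform on $O(b^*)$. Therefore
$$H_0-H_s\ge c\sqrt d\,w^{7/4}\ell^{-1}-E\max_b|W_s(b)-\bar W_s(b)|.\tag{4.6}$$

It remains to bound the last term. By (4.4), $\xi_s'(1)\le C$. Since $R_i\ge\max(T_i,w)^3$,
$$\xi_s''(1)=\frac6\pi E\{S_1^2R_1\Delta_s(1)^{-3/2}\}\le CE(R_2R_3)^{-3/4}\le Cw^{-5/2}.$$
Let $\nu$ be the point mass at $b$ minus the uniform law on $O(b)$. It has total mass zero and first moment of length $\epsilon^2/2$. Taylor expansion at $q=1$ gives
$$\operatorname{Var}\{W_s(b)-\bar W_s(b)\}=\iint\xi_s(b'\cdot b'')\,d\nu\,d\nu\le C\{\xi_s'(1)+\xi_s''(1)\}\epsilon^4\le Cw^{7/2}\ell^{-4}.$$
The $L^2$ increments of $W_s$ are at most $C|b-b'|$. So are those of $\bar W_s$, because the planar rotation taking $b$ to $b'$ moves no unit vector further than $|b-b'|$.

By (4.1), the last term of (4.6) is at most $C\sqrt d\,w^{7/4}\ell^{-3/2}$. For small $s$ we obtain
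$$H_0-H_s\ge c\sqrt d\,|s|^{14/15}/\log(1/|s|),$$
which proves the lemma. ∎

**Lemma 3.** *There is $\eta_0>0$ such that, under $P_{d,\eta}$ with $\eta\le\eta_0$, we have $P(M>u_\alpha-\epsilon_d)\to\alpha$ whenever $\epsilon_d\downarrow0$.*

**Proof.** Define $W^0(a)$ by evaluating the same isonormal process at $\sqrt3\{2\Phi(a\cdot G)-1\}$, with $G$ as in (2.1). Since $P(X\ne G)\le\eta$ and $|F^a-\Phi|\le\eta$, the variance of $W-W^0$ is at most $C\eta$. For small $\eta$, (4.1) and concentration give
$$P(\max|W-W^0|>0.05\sqrt d)\le e^{-cd/\eta},$$
with an absolute $c$.

By its covariance, $W^0(a)=\sqrt{3/\pi}\,g\cdot a+Y(a)$, where $Y$ is independent of $g$. Comparison with a linear field gives $E\max Y\le\sqrt{(\lambda-3/\pi)d}<0.39\sqrt d$. Also $P(|g|\le0.1\sqrt d)\ge e^{-3d}$. For small $\eta_0$ and large $d$, it follows that
$$P(M\le0.6\sqrt d)\ge\tfrac12e^{-3d}-e^{-cd/\eta}\ge e^{-4d}.$$
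Thus $\psi(0.6\sqrt d)\ge-C\sqrt d$. Evaluating $W$ at $g/|g|$ shows that $u_\alpha\ge0.9\sqrt d$ for large $d$. Concavity now gives $\psi(u_\alpha-\epsilon_d)\ge z_\alpha-C\epsilon_d$. ∎

We turn to elliptical laws.

**Lemma 4.** *For each $d$ choose a law in $\mathcal E_d$ with $\Sigma=I_d$. Then $\kappa(a)$ is a constant $\kappa_d$, and $\liminf\kappa_d^2\ge3/\pi$. The field has a covariance of the form $\xi_d(a\cdot b)$, and*
$$W(a)=\sqrt{\gamma_d}\,g\cdot a+Y(a),$$
*with $Y$ isotropic and independent of $g$.*

*Every subsequence has a further subsequence along which $\xi_d\to\xi$ uniformly and $\gamma_d\to\gamma=\xi'(0)$. Here $\xi$ is an odd power series with nonnegative coefficients, and*
$$\xi(1)=1,\qquad\gamma\ge2/\pi,\qquad\xi'(q)\ge\lambda q\quad(0\le q\le1).\tag{4.7}$$
*The value $\xi'(1)=\infty$ is allowed.*

**Proof.** Write $X_i=\sqrt{S_i}\,\omega_i$, where $S_i>0$, $ES_i=1$, and $\omega_i$ is independently uniform on $\sqrt d\,\mathbb S$. Any two coordinates of $\omega_i$ converge in total variation to $N(0,I_2)$.

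By Jensen's inequality, the characteristic function of $a\cdot X_1$ is therefore $Ee^{-S_1t^2/2}+o(1)\ge e^{-t^2/2}+o(1)$. The integral of its square is $2\pi f_a(0)$, so Fatou's lemma gives the bound on $\kappa_d$.

Project $\sqrt3\{2F^a(a\cdot X_1)-1\}$ onto the functions that are linear in $\omega_1$ for each value of $S_1$. By symmetry the projection is $r(S_1)\,a\cdot\omega_1$. This gives the decomposition of $W$, with $\gamma_d=Er(S_1)^2$. The total variation approximation and the bounded second moments give, uniformly in $S_1$,
$$r(S_1)=\sqrt{6/\pi}\,E\big\{\sqrt{S_1/(S_1+S_2)}\,\big|\,S_1\big\}+o(1).$$

Define $\vartheta_i\in[0,\pi/2]$ by $\tan\vartheta_i=S_i/\sqrt{S_1S_2+S_1S_3+S_2S_3}$. Then
$$\vartheta_1+\vartheta_2+\vartheta_3=\pi/2,\qquad \sin\vartheta_1=S_1/\sqrt{(S_1+S_2)(S_1+S_3)}.$$
Pass to a subsequence along which these angles converge in law. By (4.3), the asserted limits hold with
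$$\xi(q)=\frac2\pi E\sum_{i=1}^3\arcsin(q\sin\vartheta_i).$$
The inequality $\sin\vartheta\ge2\vartheta/\pi$ gives $\gamma\ge2/\pi$.

Finally, the infimum over $0<q<1$ of $\sin\vartheta/\{q\sqrt{1-q^2\sin^2\vartheta}\}$ is $\tan\vartheta$ for $\vartheta\le\pi/4$, and $2\sin^2\vartheta$ otherwise. This function lies above the line
$$3^{-1/2}+\tfrac43(\vartheta-\pi/6).$$
On $[0,\pi/4]$ this follows from convexity of the tangent. On $[\pi/4,\pi/2]$ the function is concave, and the line is below $2$ at $\pi/2$. Summing over the three angles gives $\xi'(q)/q\ge2\sqrt3/\pi$. ∎

Let $\mathcal K$ be the set of continuous, concave, nonincreasing functions $\phi:[0,1]\to[0,\infty)$. Define
$$\int\phi\,d\xi'=\xi'(0)\phi(0)+\int_0^1\xi''\phi\,dq,\qquad Q_\xi(\phi)=\frac12\Big\{\int\phi\,d\xi'+\int_0^1\frac{dq}{\phi}\Big\}.$$
For a random vector $x$, put $\Lambda_\zeta(x)=\zeta^{-1}\log E\exp(\zeta\max_ax(a))$ and $\Lambda_0(x)=E\max_a x(a)$.

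**Lemma 5.**

(i) *Let $x,x'$ be Gaussian vectors indexed by a finite set $A$. Suppose that their means agree and their covariances differ entrywise by at most $\epsilon$. Then, for $B>\zeta\ge0$,*
$$|\Lambda_\zeta(x)-\Lambda_\zeta(x')|\le B\epsilon+B^{-1}\log|A|.$$

(ii) *Let $\chi$ be an odd polynomial with nonnegative coefficients. Let $Y$ be centered Gaussian with covariance $\chi(a\cdot b)$, independent of $g$. Let $0<q_0\le1$, and let $A(g)$ be a nonempty subset of a fixed finite set $N\subset\mathbb S$, with $a\cdot b\ge-q_0$ on $A(g)$. If $\gamma>0$ and $\phi\in\mathcal K$ has constant slope $-\zeta<0$ on $[0,q_0]$, then*
$$\frac1{\zeta d}\log E\exp\Big[\zeta\sqrt d\max_{a\in A(g)}\{\sqrt\gamma\,g\cdot a+Y(a)\}\Big]\le Q_{\tilde\xi}(\phi),\qquad\tilde\xi(q)=\gamma q+\chi(q).$$

**Proof.** We first derive Guerra's interpolation formula. Let $x_0,\dots,x_k$ be independent Gaussian vectors with fixed means and covariances affine in $t\in[0,1]$. For $0\le\zeta_0\le\dots\le\zeta_{k+1}=B$, define
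$$F_k=B^{-1}\log\sum_ae^{B(x_0+\dots+x_k)(a)},\qquad F_{l-1}=\zeta_l^{-1}\log E_le^{\zeta_lF_l}.$$
Here $E_l$ integrates $x_l$, and $F_{l-1}=E_lF_l$ if $\zeta_l=0$.

As a function of $x_0+\dots+x_l$, $F_l$ has a gradient $p_l$ that is a probability vector. Let $\tilde E_l$ be $E_l$ with the weight $e^{\zeta_l(F_l-F_{l-1})}$, and put $\tilde E=\tilde E_0\cdots\tilde E_k$. Differentiation shows that $D_l=\nabla^2F_l+\zeta_lp_lp_l^\tau$ satisfies
$$D_k=B\operatorname{diag}(p_k)-(B-\zeta_k)p_kp_k^\tau,\qquad D_{l-1}=\tilde E_lD_l-(\zeta_l-\zeta_{l-1})p_{l-1}p_{l-1}^\tau.$$
By Gaussian integration by parts, the derivative of $F_{-1}$ with respect to $\operatorname{Cov}(x_l)$ is $\tilde ED_l/2$. With $\Gamma_l=\frac d{dt}\operatorname{Cov}(x_0+\dots+x_l)$, this gives
$$2F_{-1}'(t)=\tilde E\Big[B\sum_ap_k(a)\Gamma_k(a,a)-\sum_{l=0}^k(\zeta_{l+1}-\zeta_l)\,p_l^\tau\Gamma_lp_l\Big].\tag{4.8}$$
Taking $k=0$ proves (i).

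For (ii), we may assume that $\phi$ is positive and piecewise affine, by adding a small constant and interpolating. Let its slope be $-\zeta_l$ on $[q_{l-1},q_l]$, where $q_{-1}=0$, $q_k=1$ and $\zeta_0=\zeta$. Take independent centered normal vectors $z_l$ with $z_0+\dots+z_l\sim N(0,\chi'(q_l)I_d)$. Condition on $g$, and use
$$x_0(a)=\sqrt d\{\sqrt\gamma\,g\cdot a+\sqrt t\,Y(a)+\sqrt{1-t}\,z_0\cdot a\},\qquad x_l(a)=\sqrt{d(1-t)}\,z_l\cdot a\quad(l\ge1).$$

Put $\Theta(q)=q\chi'(q)-\chi(q)\ge0$. For $-q_l\le r\le1$ we have $\chi(r)-\chi'(q_l)r\ge-\Theta(q_l)$. For $r\ge0$ this is convexity, and for $r<0$ the left side is nonnegative. Hence $\Gamma_l(a,b)\ge-d\,\Theta(q_l)$, while $\Gamma_k(a,a)=-d\,\Theta(1)$. By (4.8),
$$F_{-1}'(t)\le-\frac d2\sum_l\zeta_l\{\Theta(q_l)-\Theta(q_{l-1})\}=\frac d2\int q\phi'\,d\tilde\xi'.\tag{4.9}$$

To treat $t=0$, put $v_0=\tilde\xi'(q_0)$ and $v_l=\tilde\xi'(q_l)-\tilde\xi'(q_{l-1})$ for $l\geq1$. Define
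$$b_k=\sum_lv_l\{\phi(q_l)+\zeta_lq_l\}=\int(\phi-q\phi')\,d\tilde\xi',\qquad b_{l-1}=b_l-\zeta_lv_l.$$
Concavity gives $b_{-1}\ge\phi(1)\sum v_l>0$. Use the bound $\sqrt d\,y\cdot a\le db_k/2+|y|^2/(2b_k)$ and the identity
$$\frac1{\zeta_l}\log E\exp\frac{\zeta_l|y+z|^2}{2b_l}=\frac{|y|^2}{2b_{l-1}}+\frac d{2\zeta_l}\log\frac{b_l}{b_{l-1}},\qquad z\sim N(0,v_lI_d).$$
Integrate $g$ together with $z_0$, apply (4.9), and let $B\to\infty$. The quantity in (ii) is then at most
$$\frac12\Big\{\int\phi\,d\tilde\xi'+\sum_l\zeta_l^{-1}\log(b_l/b_{l-1})\Big\}.$$

Put $w_l=b_l\phi(q_l)$. By the choice of $b_k$,
$$\sum_l\frac{w_l-w_{l-1}}{\zeta_l}=\sum_l\{v_l\phi(q_l)-b_{l-1}(q_l-q_{l-1})\}=0.$$
Set $c_l=\zeta_l^{-1}-\zeta_{l+1}^{-1}\ge0$ for $l<k$, and $c_k=\zeta_k^{-1}$. Summation by parts gives
$$\sum_l\zeta_l^{-1}\log\frac{w_l}{w_{l-1}}=\sum_lc_l\log\frac{w_l}{w_{-1}}\le\sum_lc_l\Big(\frac{w_l}{w_{-1}}-1\Big)=0.$$
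Thus
$$\sum_l\zeta_l^{-1}\log\frac{b_l}{b_{l-1}}\le\sum_l\zeta_l^{-1}\log\frac{\phi(q_{l-1})}{\phi(q_l)}=\int_0^1\frac{dq}\phi,$$
which proves (ii). ∎

In Lemmas 6 and 7, limits are taken along a subsequence from Lemma 4. Put $m(h)=\max_a\{Y(a)+ha_1\}$.

**Lemma 6.** *$Q_\xi$ attains a finite minimum $Q_*$ on $\mathcal K$. Let $\phi$ be any minimizer, and put $L=\phi(0)$ and $\sigma^2=1-1/(2L^2)$.*

(i) *$Em(\sqrt{\gamma d})/\sqrt d\to Q_*$. For $h>0$,*
$$\limsup Em(h\sqrt d)/\sqrt d\le Q_*+(h^2-\gamma)L/2.$$

(ii) *$\phi$ is constant on an interval $[0,q_0]$ with $q_0\ge\gamma L^2>1/3$, and $\lambda\le L^{-2}<2$.*

(iii) *$Q_\xi(\phi+\zeta(1-q))\le Q_*+\sigma^2\zeta/2+\zeta^2/(4L^3)$ for $\zeta>0$.*

**Proof.** We use Theorem 1 of Chen and Sen (2017). Let $\chi$ be a polynomial with nonnegative coefficients and $\chi(0)=\chi'(0)=0$. Let $Z$ be centered Gaussian with covariance $\chi(a\cdot b)$. Their theorem states that
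$$d^{-1/2}E\max_a\{Z(a)+h\sqrt d\,a_1\}\to\inf_{\mathcal K}Q_{h^2q+\chi}.$$
They require $\phi(1)>0$, which does not change the infimum.

Let $\xi^{(K)}$ be the Taylor polynomial of $\xi$ of degree $K$, and let $Y^{(K)}$ have covariance function $\xi^{(K)}(q)-\gamma q$. By Lemma 1(i) and sphericity, the squared $L^2$ increments of $W$ are at most $C|a-b|$. The same bound follows for $Y$ and $Y^{(K)}$. By (4.1), each of these fields $Z$ satisfies
$$E\sup_{|a-b|\le\delta}|Z(a)-Z(b)|\le C\sqrt{d\,\delta\log(e/\delta)}.\tag{4.10}$$
Take a $\delta$-net $N$ of $\mathbb S$ with at most $(3/\delta)^d$ points. On $N$, apply Lemma 5(i) with $\zeta=0$ to $\sqrt d\,Y+hda_1$ and $\sqrt d\,Y^{(K)}+hda_1$. Let $d\to\infty$, $K\to\infty$, $B\to\infty$ and $\delta\to0$, in that order. We obtain
$$\lim_d Em(h\sqrt d)/\sqrt d=\lim_K\inf_{\varphi\in\mathcal K}\{Q_{\xi^{(K)}}(\varphi)+(h^2-\gamma)\varphi(0)/2\}<\infty.$$

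Near-minimizers of $Q_{\xi^{(K)}}$ are uniformly bounded, because $\gamma\varphi(0)\le2Q_{\xi^{(K)}}(\varphi)$. A subsequence of them converges on $[0,1)$ to an element of $\mathcal K$. Since $Q_{\xi^{(K)}}\uparrow Q_\xi$, Fatou's lemma shows that this element minimizes $Q_\xi$ and that $\inf Q_{\xi^{(K)}}\to Q_*$. This proves (i).

For (ii) we use optimality conditions of the kind in Theorem 2 of Chen and Sen. We derive them directly because $\xi'(1)$ may be infinite. Put
$$J(s)=\xi(s)-\int_0^s(s-q)\phi(q)^{-2}dq,\qquad\varphi_s(q)=1-\max(q,s).$$
The right derivative of $2Q_\xi(\phi+\epsilon\varphi_s)$ at $\epsilon=0$ is $J(1)-J(s)$. Hence $J(s)\le J(1)$ for all $s$. If $\phi(1)>0$, adding constants of either sign gives $J'(1)=0$.

Write $\phi=\phi(1)+\int\varphi_s\,\nu(ds)$, with $\nu$ a positive measure on $[0,1)$. Stationarity under scalar multiplication of $\phi$ gives $\int\{J(1)-J(s)\}\nu(ds)=0$. Thus $\nu$ is supported on maximizers of $J$.

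Let $q_0=\min\operatorname{supp}\nu$, or $q_0=1$ if $\nu=0$. Since $J'(0)=\gamma>0$, we have $q_0>0$. In both cases $\phi=L$ on $[0,q_0]$ and $J'(q_0)=0$, that is,
$$L^2\xi'(q_0)=q_0.$$
By (4.7), $L^{-2}\ge\lambda$. Also $x=\gamma L^2\le q_0$. Using $\xi(x)\ge\gamma x$ and $\phi\le L$, we get
$$\gamma x/2\le J(x)\le J(1)\le1-1/(2L^2)=1-\gamma/(2x).$$
Hence $L^{-2}<2$ and $x+1/x\le2/\gamma\le\pi<10/3$. The latter forces $x>1/3$.

Finally, $\phi\le L$ gives
$$Q_\xi(\phi+\zeta(1-q))-Q_*\le\frac\zeta2\Big\{1-\frac1{2L(L+\zeta)}\Big\},$$
which implies (iii). ∎

**Lemma 7.**

(i) *If $|\mu|^2/\sqrt d\to y<\infty$, then $\max_a\{W(a)+\mu\cdot a\}$ and $M$ can be coupled so that their difference tends to $Ly/2$ in probability.*

(ii) *For each $x>0$, $\limsup\psi(u_\alpha-x)\le z_\alpha-x/\sigma$.*

**Proof.** The function $m$ is convex and 1-Lipschitz. Fix a small $\delta>0$. By Lemma 6(i) and concentration, outside an event of probability $e^{-c(\delta)d}$,
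$$m(\sqrt{\gamma d})\ge(Q_*-\delta^2)\sqrt d,\qquad m((\sqrt\gamma\pm\delta)\sqrt d)\le(Q_*\pm\sqrt\gamma L\delta+C\delta^2)\sqrt d.$$
Comparing chords shows that then
$$\text{every subgradient of $m$ on }\{|h-\sqrt{\gamma d}|\le\delta^2\sqrt d\}\text{ is within $C\delta$ of }\sqrt\gamma L.\tag{4.11}$$

By isotropy, the two maxima in (i) have the laws of $m(|\sqrt{\gamma_d}\,g+\mu|)$ and $m(|\sqrt{\gamma_d}\,g|)$. With probability tending to one, both arguments lie in the interval in (4.11). Their difference tends to $y/(2\sqrt\gamma)$ in probability. Letting $\delta\to0$ proves (i). The same representation shows that $u_\alpha/\sqrt d\to Q_*$.

The first coordinate of any maximizer defining $m(h)$ is a subgradient of $m$ at $h$. Recall that $\sqrt\gamma L>3^{-1/2}$. By (4.11), isotropy and concentration of $|g|$, there are $c_0,\epsilon_0>0$ such that the maximizer $a^*$ of $W$ satisfies
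$$P(a^*\cdot g/|g|\ge3^{-1/2}+\epsilon_0)\ge1-e^{-c_0d}.$$

Fix a small $\zeta>0$. For a sufficiently fine net $N$, with mesh independent of $d$, put
$$A(g)=\{a\in N:a\cdot g\ge|g|/\sqrt3\}.$$
By (4.10) and concentration,
$$P\big(M>\max_{A(g)}W+\zeta^2\sqrt d\big)\le e^{-c_0d}+e^{-d}.$$

Inner products within $A(g)$ are at least $-1/3>-q_0$. Use Lemma 5(i), conditionally on $g$, to replace $Y$ by $Y^{(K)}$. Then apply Lemma 5(ii) with $\gamma_d$ and the function $\phi+\zeta(1-q)$. Let $d$, $K$ and $B$ tend to infinity in that order. By Lemma 6(iii),
$$\limsup\frac1{\zeta d}\log E\exp\big(\zeta\sqrt d\max_{A(g)}W\big)\le Q_*+\sigma^2\zeta/2+C\zeta^2.$$

Put $u'=(Q_*+\sigma^2\zeta+\zeta^2)\sqrt d$. For small $\zeta$ and all large $d$, Markov's inequality gives
$$P(M>u')\le\exp\{-d(\sigma^2\zeta^2/2-C\zeta^3)\}.$$
Hence $\psi(u')\ge(\sigma\zeta-C\zeta^2)\sqrt d$. The chord of $\psi$ from $u_\alpha$ to $u'$ therefore has slope at least $1/\sigma-C\zeta-o(1)$. By concavity, every slope to the left of $u_\alpha$ is at least as large. Letting $\zeta\to0$ proves (ii). ∎

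**Lemma 8.** *Under $N(0,I_d)$, $M-\sqrt{\lambda d}$ converges in distribution to $N(0,1-\lambda/2)$.*

**Proof.** We use Theorem 1.2(i) of Belius et al. (2022), with zero deterministic field. Let the covariance function $\xi$ be a nonlinear power series with nonnegative coefficients, $\xi(0)=0$ and radius of convergence above one. If $\xi''(1)<\xi'(1)$, then the number $\mathcal N$ of critical points of the field satisfies $E\mathcal N\to2$. This applies to $\xi(q)=(6/\pi)\arcsin(q/2)$, for which $\xi'(1)=\lambda$ and $\xi''(1)=\lambda/3$.

Put $\tilde W=W+\sqrt{\lambda-1}\,Z$, where $Z$ is a single independent standard normal variable. At each point, $\tilde W$ and the components of its spherical gradient are independent $N(0,\lambda)$ variables. Differentiating the covariance shows that the negative spherical Hessian is $\tilde WI+H$. Here $H$ is centered Gaussian, independent of the value and the gradient, with
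$$EH_{ij}H_{kl}=\xi''(1)(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$
This expression is symmetric in all four indices. By Wick's formula, every nonempty principal minor of $H$ has mean zero, as in the Euler characteristic calculation of Adler and Taylor (2007, Chapter 11). Thus $E\det(xI+H)=x^{d-1}$.

Let $\Xi(u)$ count the critical points with $\tilde W>u$, each weighted by the sign of the determinant of the negative Hessian. For $u>0$, the Kac–Rice formula gives
$$E\Xi(u)=\operatorname{area}(\mathbb S)\,(2\pi\lambda)^{-d/2}\int_u^\infty x^{d-1}e^{-x^2/(2\lambda)}dx=P(\sqrt\lambda\,|g|>u).$$
If $\mathcal N=2$ and $\min\tilde W\le u$, then almost surely $\Xi(u)=I\{\max\tilde W>u\}$. Also $\min\tilde W\le\sqrt{\lambda-1}\,Z$, because $W$ is odd. Therefore
$$\big|P(M+\sqrt{\lambda-1}\,Z>u)-P(\sqrt\lambda\,|g|>u)\big|\le4E(\mathcal N-2)+P(\sqrt{\lambda-1}\,Z>u).$$
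It follows that $M-\sqrt{\lambda d}+\sqrt{\lambda-1}\,Z$ converges to $N(0,\lambda/2)$. Dividing characteristic functions proves the lemma. ∎

**Proof of Theorem 2.1.** (i) By symmetry and Plancherel's theorem, $a\cdot X_1$ has a density whose square integrates to $f_a(0)$. The inequality of Hodges and Lehmann (1956) therefore gives $\kappa(a)^2a^\tau\Sigma a\ge0.864$. Evaluating $M(\theta)$ at $a$ proportional to $\Sigma^{-1}\theta$ gives
$$\Pi(\theta)\ge\Phi\big(\sqrt{0.864\,\theta^\tau\Sigma^{-1}\theta}-u_\alpha\big).$$
By Lemma 1, $t_W^2v^\tau\Sigma^{-1}v\le Cd$. Now use (4.2).

(ii) By Lemma 2 and Chebyshev's inequality, for every $x>0$,
$$P(h^a\ne h^{a'})\le Cx+C|a-a'|^2/x^2.$$
Thus the $L^2$ increments of $W$ are at most $C|a-a'|^{1/3}$.

Put $r=d^{-0.51}$. Every $a\in\mathbb S$ with $|a_1|\ge r$ lies within $Cd^{-6}$ of some $a'\in\mathbb S$ such that $a_1'$ is a multiple of $d^{-12}$ and $|a_1|/2\le|a_1'|<1$. By (4.1), the differences $W(a)-W(a')$ tend to zero in probability, uniformly in $a$.

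The points $a'$ involve at most $2d^{12}$ of the fields $W_s$. With probability tending to one, the maxima of these fields and of $W_0$ are all within $d^{0.01}$ of their means. Since $\sqrt d\,r^{15/16}\ge d^{0.02}$, Lemma 2 shows that, with probability tending to one,
$$W(a)\le M-c\sqrt d\,|a_1|\qquad\text{for all }|a_1|\ge r.$$
Also $\kappa(a)\le C$. For small enough $c_\eta$, we therefore have on the same event
$$M(c_\eta\sqrt d\,e_1)\le M+C\sqrt d\,r=M+Cd^{-0.01}.$$
Lemmas 1 and 3 give $\Pi(c_\eta\sqrt d\,e_1)\to\alpha$. Hence $t_W\ge c_\eta\sqrt d$ for large $d$, and (4.2) gives the efficiency bound. Enlarging $C_\eta$ covers the remaining $d$. ∎

**Proof of Theorem 2.2.** By invariance, take $\Sigma=I_d$. Consider any sequence of laws in $\mathcal E_d$, pass to a subsequence as in Lemma 4, and let $|\theta|^2=y\sqrt d$ with $y>0$. Lemmas 4 and 7 and the monotonicity in Lemma 1 give
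$$\liminf\Pi(\theta)\ge\Phi\Big(\frac3\pi\,\frac{Ly}{2\sigma}-z_\alpha\Big).$$
Put $\ell=L^{-2}$. By Lemma 6, $1<\lambda\le\ell<2$, so
$$\frac3\pi\,\frac L{\sqrt2\,\sigma}=\frac{3/\pi}{\sqrt{\ell(2-\ell)}}\ge\frac{3/\pi}{\sqrt{\lambda(2-\lambda)}}=e_*.$$
Every subsequence has such a further subsequence. Hence, along the whole sequence,
$$\liminf\Pi(\theta)\ge\Phi(e_*y/\sqrt2-z_\alpha).\tag{4.12}$$
With (4.2), this proves $\liminf_d\inf_{\mathcal E_d}\mathrm{ARE}\ge e_*$.

For the normal law, $\kappa_d^2=3/\pi$, and Lemma 8 gives $Q_*=\sqrt\lambda$. The constant function $\phi=\lambda^{-1/2}$ attains this value, so we may take $L^{-2}=\lambda$ and $\sigma^2=1-\lambda/2$. Lemmas 7(i) and 8 show that $\Pi(\theta)$ converges to the right side of (4.12). Thus $\mathrm{ARE}(N(0,I_d))\to e_*$. ∎

**Proof of Proposition 1.** For paired observations, the kernel agrees almost surely with
$$I\{a\cdot x_1<a\cdot y_2\}+I\{a\cdot y_1<a\cdot x_2\}.$$
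Its first projection is $1-F^a(a\cdot x_1)+F^a(a\cdot x_2)$, so the null limit of the U-process is $\sqrt{2/3}\,W$. As in Lemma 1, the shift adds the drift $2f_a(0)\,a\cdot\theta$ and leaves the bootstrap limit unchanged. The limiting power is therefore $\Pi(\theta/\sqrt2)$. The two-sample Hotelling test has noncentrality $\theta^\tau\Sigma^{-1}\theta/2$. Both $t_W$ and $t_H$ are thus multiplied by $\sqrt2$. ∎

## References

- Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer, New York.
- Arcones, M. A. and Giné, E. (1993). Limit theorems for U-processes. *Ann. Probab.* **21**, 1494-1542.
- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken.
- Belius, D., Černý, J., Nakajima, S. and Schmidt, M. (2022). Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. *J. Stat. Phys.* **186**. arXiv:2104.06345.
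- Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* **350**, 129-173.
- Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.
- Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53**, 281-301.
- Fyodorov, Y. V. (2015). High-dimensional random fields and random matrix theory. *Markov Process. Related Fields* **21**, 483-518.
- Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* **233**, 1-12.
- Hallin, M. and Paindaveine, D. (2002). Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. *Ann. Statist.* **30**, 1103-1133.
- Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27**, 324-335.
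- Huang, B. and Sellke, M. (2023). A constructive proof of the spherical Parisi formula. arXiv:2311.15495.
- Jagannath, A. and Tobasco, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.* **352**, 979-1017.
- Killeen, T. J. and Hettmansperger, T. P. (1972). Bivariate tests for location and their Bahadur efficiencies. *Ann. Math. Statist.* **43**, 1507-1516.
- Lacroix-A-Chez-Toine, B., Fyodorov, Y. V. and Le Doussal, P. (2023). Replica-symmetry breaking transitions in the large deviations of the ground-state of a spherical spin-glass. arXiv:2306.11927.
- Möttönen, J., Oja, H. and Tienari, J. (1997). On the efficiency of multivariate spatial sign and rank tests. *Ann. Statist.* **25**, 542-552.
- Talagrand, M. (2006). Free energy of the spherical mean field model. *Probab. Theory Related Fields* **134**, 339-382.
- Zhang, D. (2001). Bayesian bootstraps for U-processes, hypothesis tests and convergence of Dirichlet U-processes. *Statist. Sinica* **11**, 463-478.
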